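# Calibrated Convex Surrogates on Pairs of Examples for Non-decomposable Utilities in Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Metrics such as the F-measure, the G-mean and precision at a fixed selection rate are not averages of per-example losses. Consistent methods for them therefore tune a threshold afterwards, retrain with new costs, or solve a saddle-point problem. We show that ordinary convex risk minimization suffices once the loss may look at *two* examples. For every continuous function of the $K\times K$ confusion matrix, we construct a strongly convex loss on pairs, with $2K+5$ outputs per example. It is calibrated at every distribution whose class posterior has a density and whose Bayes classifier is unique. For regular binary metrics, ties are the only obstruction: if they can occur, no convex loss of any batch size, dimension or decoder is calibrated at all such posteriors. For the F-measure, G-mean, Q-mean, precision at a fixed rate and Neyman–Pearson classification, we also give a closed-form loss with two outputs and an excess risk bound.

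## 1 Introduction

A classifier is usually trained by minimizing the average of a convex loss. The objective is convex on every sample, minibatch gradients are unbiased, and calibration turns a small risk into a small error (Bartlett et al., 2006). Under class imbalance, however, performance is measured by nonlinear functions of the confusion matrix. The best prediction at a point then depends on the rest of the population.

Bao and Sugiyama (2020) sought a single trainable objective for linear-fractional metrics. They proposed a quasi-concave ratio of surrogate risks and observed that two independent samples give an unbiased estimate of its gradient direction. This suggests a basic question. *Which metrics can be optimized exactly by minimizing the expectation of a convex loss on a fixed number of examples?*

One might expect the required number to grow with the complexity of the metric, since only polynomials have unbiased estimates from a fixed batch. We show that two examples are enough. The route is

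$$\text{SGD on pairs}\ \xrightarrow{\ \text{consistent (Sec. 5)}\ }\ \text{convex risk minimization (Sec. 3)}\ \xrightarrow{\ \text{calibrated (Sec. 4)}\ }\ \text{optimal utility}.$$

**Contributions:**

(i) *Pairs suffice* (Theorem 8). Every continuous utility, for any number of classes, has a convex pair loss that is calibrated whenever the posterior has a density and there is no tie.

(ii) *A necessary and sufficient condition* (Theorem 9). We determine which regular binary utilities have a calibrated convex batch surrogate. Every quasi-concave one does, and batches larger than two add nothing.

(iii) *A closed form* (Theorem 6). One explicit loss covers several common metrics and rate constraints.

## 2 Preliminaries

Labels are the unit vectors of $\mathbb R^K$, and $\Delta$ is their convex hull. Let $\eta(x)=\mathbb E[Y\mid X=x]$ and let $\mu$ be the law of $\eta(X)$. The laws on $\Delta$ form a space $\mathcal P$ with the weak topology. A distribution is *$\eta$-continuous* if $\mu$ has a density on $\Delta$, a standard assumption (Narasimhan et al., 2015; Yan et al., 2018). For $K=2$ we identify $Y$ and $\eta$ with their first coordinates and write $\pi=\mathbb EY$. We put $z_\pm=\max(\pm z,0)$.

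**Definition 1 (Utility).** A classifier is a measurable map $h:\mathcal X\to\Delta$, with confusion matrix $C(h)=\mathbb E[h(X)\eta(X)^\top]$. A *utility* is $\mathcal U(h)=\Psi(C(h))$, where $\Psi$ is continuous on the matrices with positive class priors. Its maximizers are the *Bayes classifiers*, and $\mathcal U^\dagger$ is its maximum. There is a *tie* if two Bayes classifiers differ with positive probability.

**Definition 2 (Regularity).** A binary utility is *regular* if, at each fixed prior,

- it strictly increases when $\mathsf{TP}$ and $\mathsf{TN}$ both increase, and
- a fair coin is at least as good as the worse constant classifier.

The $F_\beta$-measure, Jaccard index, G-mean, H-mean, Q-mean and Matthews correlation coefficient (MCC) are regular.

**Definition 3 (Convex batch surrogate).** A *convex surrogate of batch size $k$* consists of a loss $\ell:(\mathbb R^m\times\mathcal Y)^k\to\mathbb R$ and a measurable decoder $\mathbb R^m\to\Delta$. The loss is bounded below and jointly convex in its $k$ score vectors. A measurable $f:\mathcal X\to\mathbb R^m$ is decoded pointwise to a classifier $h_f$, and its risk on independent examples is
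$$\mathcal R(f)=\mathbb E\,\ell\big(f(X_1),Y_1;\dots;f(X_k),Y_k\big).$$

We write pair losses asymmetrically. Convexity claims refer to the symmetrized loss, which has the same risk.

**Traditional Surrogates:** For $k=1$ the risk is minimized point by point, so one minimizing sequence serves every marginal of $X$. The optimal thresholds of the F-measure and G-mean depend on that marginal. Thus two is the smallest possible batch size for them.

## 3 Pair Surrogates and Optimization

### 3.1 Comparing Two Examples

To select the top tenth of a population, a point must learn how many others lie above it. A kink in the loss can count them, but it also merges nearby scores.

This happens to the $\tau$-discrepant Jaccard surrogate of Bao and Sugiyama (2020). If its supremum is $\lambda>0$, maximizing it amounts to minimizing $\eta\phi(f)+\lambda(1-\eta)\phi(-f)$ pointwise. Zero is a minimizer throughout the band $\tau\lambda\le\eta/(1-\eta)\le\lambda/\tau$, so maximizing sequences can take either sign there. Calibration therefore fails when the band has positive probability and there is no tie, a case that their Jaccard theorem does not exclude.

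We use instead
$$\psi(b,z)=\sqrt{(z_+^2+b)_+^2+(z_-^2-b)_+^2}.$$
It is smooth in $z$, yet its slope in $b$ at $b=0$ is exactly the sign of $z$.

**Lemma 4.**

(a) $\psi$ is jointly convex, is 1-Lipschitz in $b$, and satisfies $0\le\psi\le z^2+|b|$.

(b) $\partial_z\psi$ exists everywhere, lies between $0$ and $2z$, and is 8-Lipschitz in $z$.

(c) For $z\ne0$, $\psi(\cdot,z)$ is $C^1$ and $|\partial_b\psi(b,z)-\operatorname{sgn}z|\le\min(2,4|b|/z^2)$.

*Proof.* The Euclidean norm of two nonnegative convex functions is convex. Since $\psi(-b,-z)=\psi(b,z)$, assume $z\ge0$. For $b\ge0$ we have $\psi=z^2+b$. For $b<0$, put $w=(z^2-|b|)_+$. Then
$$\psi=\sqrt{w^2+b^2},\qquad \partial_z\psi=2zw/\psi,\qquad \partial_b\psi=(w-|b|)/\psi .$$
Where $w>0$ we have $z^2=w+|b|\le\sqrt2\,\psi$, so
$$\partial_z^2\psi=2w/\psi+4z^2b^2/\psi^3\le2+4\sqrt2<8.$$
If $|b|\le z^2/2$, then $\psi\le z^2$ and hence $\partial_b\psi\ge1-2|b|/z^2$. The remaining claims follow directly from these formulas. ∎

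### 3.2 A Closed-form Surrogate

Let $K=2$, and let $\mathsf{TP}(t),\dots,\mathsf{TN}(t)$ be the confusion entries of $\mathbb 1\{\eta>t\}$. Given coefficients $\gamma^\pm_{yy'}\in[-1,1]$, define
$$\Gamma_y=\gamma^+_{y1}\mathsf{TP}+\gamma^+_{y0}\mathsf{FP}+\gamma^-_{y1}\mathsf{FN}+\gamma^-_{y0}\mathsf{TN},\qquad \mathcal V(t)=t\,\Gamma_1(t)+(1-t)\,\Gamma_0(t).$$
For each problem in Table 1, the optimal classifier under $\eta$-continuity is $h_{\mathcal V}=\mathbb 1\{\mathcal V(\eta)>0\}$ (App. B.2).

*Table 1: Examples. Each row may be rescaled by a positive constant.*

| Problem | $\Gamma_1$ | $\Gamma_0$ |
|---|---|---|
| $F_\beta$-measure (Jaccard: $\beta=1$) | $\beta^2(\mathsf{TP}+\mathsf{FN})+\mathsf{FP}$ | $-\mathsf{TP}$ |
| G-mean | $\mathsf{TN}$ | $-\mathsf{TP}$ |
| Q-mean (known $\pi$) | $(1-\pi)^2\mathsf{FN}$ | $-\pi^2\mathsf{FP}$ |
| Worst class accuracy (known $\pi$) | $\pi\mathsf{TN}-(1-\pi)\mathsf{TP}$ | $\Gamma_1$ |
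| Precision at selection rate $\kappa$ | $\kappa(\mathsf{FN}+\mathsf{TN})-(1-\kappa)(\mathsf{TP}+\mathsf{FP})$ | $\Gamma_1$ |
| Neyman–Pearson at level $\kappa$ | $\kappa\mathsf{TN}-(1-\kappa)\mathsf{FP}$ | $\Gamma_1$ |

Put $\bar\gamma=(\gamma^++\gamma^-)/2$ and $\tilde\gamma=(\gamma^+-\gamma^-)/2$. Each example has two outputs $(q,b)$, the prediction is $\mathbb 1\{b>0\}$, and the loss is
$$\ell(q,b,y;\,q',b',y')=50(q-y)^2+\tfrac12b^2-\bar\gamma_{yy'}b+\psi(\tilde\gamma_{yy'}b,\ q-q').\tag{1}$$

### 3.3 A Surrogate for General Decision Rules

We describe a distribution-dependent rule by open sets $U_1,\dots,U_K\subset\mathcal P\times\Delta$. It predicts class $c$ when $(\mu,\eta(x))\in U_c$.

Deciding membership may take arbitrarily many tests on $\mu$, while each example has few outputs. We therefore spread the tests over the population. The function $\psi$ sorts the examples by rank into infinitely many groups of positive mass. Each group performs one test and passes on the result.

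**Tests.** Take a countable family of smooth compactly supported functions on $\mathbb R^K$ that is dense in $C(\Delta)$. Number the finite words over this family by $j=0,1,2,\dots$, with $0$ for the empty word. For $j\ge1$, let $\zeta_j$ be the last letter of word $j$ and let $j^-$ be the word without it. Put
$$M_0=\mathcal P,\qquad M_j=M_{j^-}\cap\Big\{\mu:\int\zeta_j\,d\mu>0\Big\}.$$
These sets form a base of the weak topology.

Let $W_{jc}$ be the largest relatively open subset of $\Delta$ with $M_j\times W_{jc}\subset U_c$. Then $U_c=\bigcup_{j\ge1}M_j\times W_{jc}$. Choose a smooth compactly supported $\omega_{jc}\ge0$ whose positivity set meets $\Delta$ exactly in $W_{jc}$.

**Groups.** Let $\sigma(t)=e^{-1/t}$ for $t>0$ and $\sigma(t)=0$ otherwise. For $r\in\mathbb R^2$ and $j\ge1$, put
$$\chi_j(r)=\sigma(r_2-8^{-j}r_1)\,\sigma(8^{1-j}r_1-r_2).$$
The open cones $O_j=\{\chi_j>0\}$ are disjoint. Define
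$$\Theta(r,z)=\|r\|-r_1-\tfrac12r_2+\tfrac12\psi(r_2,z)+\psi(\|r\|,z)+\psi(-\|r\|,z).$$
This function is convex, because $\psi(\rho,z)+\psi(-\rho,z)$ is jointly convex and nondecreasing in $\rho\ge0$.

**The loss.** The outputs are $u=(p,q,r,a,v,s)$, with $p,s\in\mathbb R^K$, $r\in\mathbb R^2$ and $q,a,v\in\mathbb R$. The prediction is $\arg\max_c s_c$. Let $A_0=1$ and $A_j(u)=\chi_j(r)\sigma(v)$. Write $T\zeta(p,y)=\zeta(p)+\nabla\zeta(p)\cdot(y-p)$, and set
$$\Lambda_j=\chi_j(r)\Big[\tanh(a)\,T\zeta_j(p',y')+\tanh(v)\,\sigma(a)A_{j^-}(u')\Big]+A_j(u')\sum_c\tanh(s_c)\,T\omega_{jc}(p,y).$$
Each $\Lambda_j$ has bounded value, gradient and Hessian in $(u,u')$. Let $B_j\ge1$ bound all three for all labels, and also bound $\|\nabla^2\zeta_j\|_\infty+\sum_c\|\nabla^2\omega_{jc}\|_\infty$. With $\epsilon_j=2^{-j-2}/B_j$, the loss is
$$\ell=\tfrac12\Big(\|p-y\|^2+(q-y_1)^2+\|r\|^2+a^2+v^2+\|s\|^2\Big)+\Theta(r,q-q')-\sum_{j\ge1}\epsilon_j\Lambda_j.\tag{2}$$

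After symmetrization, the quadratic part has Hessian $\frac12I$ and the series has Hessian of norm at most $\frac14$. Thus (2), like (1), is strongly convex and has quadratic growth. For any model linear in its parameters, the average of either loss over sample pairs is a convex and unbiased estimate of the risk.

## 4 Calibration Analysis: Bridging Pair Risk and True Utility

The proofs for this section are in the supplement.

**Definition 5 (Calibration).** A surrogate is *calibrated at a distribution* if $\mathcal R(f_l)\to\inf\mathcal R$ implies $\mathcal U(h_{f_l})\to\mathcal U^\dagger$, for every sequence of measurable functions.

**Theorem 6 (Closed form).** Consider the loss (1) and an $\eta$-continuous distribution with $\mathcal V(\eta(X))\ne0$ almost surely. Every minimizing sequence satisfies $\mathbb P(h_{f_l}\ne h_{\mathcal V})\to0$. If the density of $\mu$ is at most $L$, then every $f$ satisfies
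$$\mathbb E\big[\mathcal V(\eta(X))^4\,\mathbb 1\{h_f\ne h_{\mathcal V}\}\big]\le2(24L)^4\big(\mathcal R(f)-\inf\mathcal R\big).$$

This applies to every row of Table 1. In the last two rows, both the regret and the constraint violation vanish. The loss does not depend on $L$.

If also $\mathbb P(|\mathcal V(\eta(X))|\le t)=O(t)$, splitting at level $t$ gives
$$\mathbb P(h_f\ne h_{\mathcal V})=O\big((\mathcal R(f)-\inf\mathcal R)^{1/5}\big).$$
For example, $\mathcal V(\eta(X))$ is uniform on $[\kappa-1,\kappa]$ for precision at rate $\kappa$.

**Theorem 7 (Open rules).** Let $U_1,\dots,U_K\subset\mathcal P\times\Delta$ be open. Whenever $\eta_1(X)$ has no atoms, the risk of (2) has a unique minimizer. Almost surely, its output $s_c(X)$ is positive if $(\mu,\eta(X))\in U_c$ and zero otherwise.

Unique Bayes classifiers turn out to be open rules, which gives the main result.

**Theorem 8 (Pairs suffice).** Every utility on $K$ classes has a strongly convex surrogate of batch size two, with $2K+5$ outputs, that is calibrated at every $\eta$-continuous distribution without a tie. The surrogate depends only on $\Psi$.

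No concavity, monotonicity or differentiability is required, and the class priors need not be known. The next theorem shows that ties cannot be handled by a better construction.

**Theorem 9 (Characterization).** For a regular binary utility, the following are equivalent.

(a) Some convex batch surrogate, of any batch size, dimension and decoder, is calibrated at every $\eta$-continuous distribution.

(b) Some strongly convex pair surrogate with nine outputs has this property.

(c) No $\eta$-continuous distribution has a tie.

These conditions hold whenever $\Psi$ is quasi-concave at each fixed prior.

**MCC:** Let $\mu$ consist of three narrow equal bumps at $1/4$, $1/2$ and $3/4$, symmetric about $1/2$. A unique Bayes classifier would have to threshold at $1/2$. As the bumps narrow, that rule and the rule accepting only the top bump both have covariance tending to $1/12$ with $Y$. Their variances are $1/4$ and $2/9$, so the second has larger MCC. Hence there is a tie. MCC can be calibrated by pairs away from ties, but by no convex batch surrogate at all $\eta$-continuous distributions.

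**Remark:** Theorem 8 is an existence result. Its weights $\epsilon_j$ decay quickly, and we claim no rate or practical efficiency for (2). Posteriors with atoms are not covered, and necessity is proved only for $K=2$.

## 5 Consistency Analysis: Bridging Sampled Pairs and Population

Let $\mathcal H$ be a separable Hilbert space of score functions, dense in $L^2$, with $\|f(x)\|\le\|f\|_{\mathcal H}$. A Gaussian kernel space on $\mathbb R^d$ is an example.

**Theorem 10 (Consistency).** Split $n$ examples into disjoint pairs. Run one pass of projected stochastic subgradient descent for the symmetrized loss (1) or (2), on the ball of radius $n^{1/8}$ in $\mathcal H$, with step size $n^{-1/2}$. Let $\hat f_n$ be the average iterate. Wherever the surrogate is calibrated, $\mathcal U(h_{\hat f_n})\to\mathcal U^\dagger$ in probability.

*Proof.* By convexity and quadratic growth, subgradients on the ball of radius $\rho\ge1$ have norm $O(\rho)$. With $N$ steps of size $\alpha$ and subgradient bound $G$, the averaged method has expected excess risk $O(\rho^2/(\alpha N)+\alpha G^2)$ over the ball (Nemirovski et al., 2009). Here this is $O(n^{-1/4})$. Since $\mathcal R$ is continuous on $L^2$, its infimum over the ball tends to $\inf\mathcal R$. Markov's inequality and calibration finish the proof. ∎

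## 6 Related Work

*(i) Surrogate optimization:* The structural surrogate of Joachims (2005) is inconsistent for the F-measure (Dembczyński et al., 2013). The minibatch methods of Kar et al. (2014) approximate a non-decomposable objective with an error that decreases as the batch grows. The closest work is Bao and Sugiyama (2020), whose two-sample estimator prompted our question. Calibrated convex losses for the multi-label F-measure (Zhang et al., 2020) concern a metric computed within each example.

*(ii) Plug-in rule:* Estimating $\eta$ and then tuning a threshold is consistent for broad families (Koyejo et al., 2014). For differentiable metrics, our $\mathcal V$ is a multiple of the function whose sign drives the binary search of Yan et al. (2018). Liu et al. (2018) learn the F-measure threshold by convex minimization, given a separate posterior estimate.

*(iii) Cost-sensitive risk minimization:* Parambath et al. (2014) and Narasimhan et al. (2015, 2024) treat ratio and concave metrics through a sequence of weighted problems. The surrogates of Mao et al. (2025) and Mohri and Zhong (2026) have hypothesis-specific guarantees, but their costs involve the unknown optimal value.

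**Remark:** Our contribution concerns what a single convex loss can do, and we claim no statistical advantage over (ii) or (iii). Our losses do not avoid learning $\eta$: (2) estimates it, and (1) estimates an increasing transform of it.

Several ingredients have precedents. Multi-observation losses were studied by Casalaina-Martin et al. (2017), with observations drawn from the distribution being elicited. Here the relevant distribution $\mu$ is seen only through one noisy label per point. The correction $T\zeta$ is Savage's (1971) tangent formula, used as in Neyman-orthogonal estimation. Smoothing a jump at a scale tied to its height, as $\psi$ does, was suggested by the regularization of Lasry and Lions (1986).

## 7 Conclusion

Convex losses on pairs are calibrated for every continuous confusion-matrix metric, provided the posterior has a density and the Bayes classifier is unique. For regular binary metrics, uniqueness is necessary at every batch size. It remains open which multiclass metrics admit efficiently computable pair losses with polynomial excess risk bounds.

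---

# Supplementary Material

## A Two Auxiliary Lemmas

**Lemma 11 (Pointwise optimality).** Let $\ell$ be (1) or (2), and let $\eta_1(X)$ be atomless. Then $\mathcal R$ has a unique minimizer $f^*\in L^2$, and every minimizing sequence converges to it in $L^2$. For almost every $x$, $f^*(x)$ minimizes the strongly convex function $J_{\eta(x)}$, where
$$J_\eta(u)=\mathbb E_{y\sim\eta}\,\mathbb E_{X,Y}\big[\ell(u,y;f^*(X),Y)+\ell(f^*(X),Y;u,y)\big].$$

*Proof.* The risk is infinite outside $L^2$, and is continuous and strongly convex on $L^2$. This proves the first two claims.

Suppose the last claim fails. Then there are a rational vector $u$, a number $\gamma>0$ and a set of positive mass on which $f^*$ is bounded and $J_{\eta(x)}(u)\le J_{\eta(x)}(f^*(x))-\gamma$. Replace $f^*$ by $u$ on a subset $B$ of small mass $\alpha$. The risk changes by
$$\mathbb E\big[\mathbb 1_B\,\{J_{\eta(X)}(u)-J_{\eta(X)}(f^*(X))\}\big]+O(\alpha^2),$$
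where the remainder comes from pairs in $B\times B$. This is negative for small $\alpha$, a contradiction. ∎

A classifier $h$ defines a *splitting* $\mu=\sum_c\mu_c$ by $\mu_c(B)=\mathbb E[h_c(X)\mathbb 1\{\eta(X)\in B\}]$. Row $c$ of $C(h)$ is $\int p\,d\mu_c(p)$. Every splitting into nonnegative measures arises in this way, from $h_c=(d\mu_c/d\mu)\circ\eta$.

**Lemma 12 (Stability).** Among laws with positive priors, optimal splittings exist. If $\mu_n\to\mu$, every weak limit point of optimal splittings of $\mu_n$ is optimal for $\mu$. Consequently, the laws whose optimal matrices all lie in a given open set form an open set.

*Proof.* Splittings form a weakly compact set on which the confusion matrix is continuous. For every continuous $h:\Delta\to\Delta$, the utility of $(h_c\mu_n)_c$ tends to that of $(h_c\mu)_c$. A limit point of optimal splittings is therefore at least as good as every continuous rule. Continuous rules are dense among all rules in $L^1(\mu)$. The last claim follows by compactness. ∎

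## B The Closed-form Surrogate

### B.1 Proof of Theorem 6

Write $f^*(X)=(Q,B)$. Up to a term depending only on $t$,
$$J_t(q,b)=50(q-t)^2+\tfrac12b^2+G_t(q,b),\qquad G_t=tG_1+(1-t)G_0,$$
where, for $y\in\{0,1\}$,
$$G_y(q,b)=\mathbb E\big[-\bar\gamma_{yY}b+\psi(\tilde\gamma_{yY}b,\,q-Q)+\psi(\tilde\gamma_{Yy}B,\,Q-q)\big].$$
Let $(q(t),b(t))$ minimize $J_t$. By Lemma 4(b), clipping $q$ to $[0,1]$ never increases the loss. Hence $Q\in[0,1]$ almost surely, and then $q(t)\in[0,1]$ for every $t\in[0,1]$.

Since $|\bar\gamma|+|\tilde\gamma|\le1$, each $G_t$ is 1-Lipschitz in $b$. In particular, $|b(t)|\le1$. Also, $\partial_qG_t$ is 16-Lipschitz in $q$. The difference $D=G_1-G_0$ is 2-Lipschitz in $b$, and Lemma 4(b) gives $|\partial_qD|\le4$ for $q\in[0,1]$.

**Step 1: $q$ preserves the order of $\eta$.** Fix $t<t'$ and put $d=t'-t$. Let $w,w'$ be the two minimizers and write $w'-w=(\delta_q,\delta_b)$. Optimality makes $g=(100(t-q(t)),-b(t))$ a subgradient of $G_t$ at $w$. Thus
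$$N(\cdot)=G_t(\cdot)-G_t(w)-\langle g,\cdot-w\rangle\ge0.$$
We have
$$J_t(w')-J_t(w)=50\delta_q^2+\tfrac12\delta_b^2+N(w'),\qquad J_{t'}(w)-J_{t'}(w')\ge50\delta_q^2+\tfrac12\delta_b^2.$$
Adding these gives
$$100\delta_q^2+\delta_b^2+N(w')\le100d\,\delta_q-d\,\big(D(w')-D(w)\big)\le104d|\delta_q|+2d|\delta_b|.$$
Completing squares yields $N(w')\le28.04\,d^2$.

A nonnegative function on $\mathbb R$ with a 16-Lipschitz derivative has squared derivative at most 32 times its value. Therefore $|\partial_qN(w')|\le30d$. Subtracting the two stationarity equations in $q$ now gives
$$100\delta_q=100d-d\,\partial_qD(w')-\partial_qN(w')\ge66d.$$
In particular, $q(t')-q(t)\ge(t'-t)/2$.

**Step 2: the sign of $b$.** Fix $t$. By Lemma 11 and Step 1, $Z=q(t)-Q$ almost surely has the sign of $t-\eta(X)$, and $|Z|\ge|t-\eta(X)|/2>0$. Lemma 4(c) gives $\partial_bG_t(q(t),0)=-\mathcal V(t)$. By strong convexity in $b$, the minimizer $b(t)$ has the sign of $\mathcal V(t)$. The first claim follows from the $L^2$ convergence in Lemma 11.

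**Step 3: the size of $b$.** Suppose the density is at most $L$, so $L\ge1$, and write $b=b(t)$. Stationarity in $b$ and Lemma 4(c) give
$$|\mathcal V(t)|\le|b|+L\int_{\mathbb R}\min\big(2,16|b|/s^2\big)\,ds=|b|+8L\sqrt{8|b|}\le24L\sqrt{|b|}.$$
Let $b_f$ be the second output of $f$. Strong convexity gives $\mathcal R(f)-\mathcal R(f^*)\ge\frac12\mathbb E(b_f(X)-B)^2$. Wherever $h_f\ne h_{\mathcal V}$, we have $|b_f(X)-B|\ge|B|$. Combining these three inequalities proves the bound. ∎

### B.2 Verification of Table 1

By the Neyman–Pearson lemma, each problem is solved by a threshold rule.

In the first row, $\mathcal V(t)=\beta^2\pi t-\mathbb E(\eta-t)_+$ is strictly increasing. In the other rows, $\mathcal V$ is nondecreasing term by term and increases strictly across every interval of positive $\mu$-mass. Thus $\mathcal V(\eta(X))\ne0$ almost surely.

In the first three rows, $(\Gamma_1,\Gamma_0)$ is a positive multiple of $(\partial_{\mathsf{TP}}\Psi,\partial_{\mathsf{FP}}\Psi)$ at fixed prior. The differential of the utility along threshold rules is then a positive multiple of $-\mathcal V(t)\,\mu(dt)$, so the maximum is at the sign change. In the last three rows, $\mathcal V$ vanishes where the class accuracies agree or the constraint is tight, which is again the optimum.

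## C The General Surrogate

### C.1 Proof of Theorem 7

**Step 1: $p=\eta$.** For any $f\in L^2$, replacing its output $p$ by $\eta$ lowers the quadratic part of the risk by $\frac12\mathbb E\|p-\eta\|^2$. The conditional mean of $T\zeta(p,Y)$ is $T\zeta(p,\eta)$, and Taylor's theorem gives
$$|T\zeta(p,\eta)-\zeta(\eta)|\le\tfrac12\|\nabla^2\zeta\|_\infty\|p-\eta\|^2.$$
The same holds for each $\omega_{jc}$, and all other factors in $\Lambda_j$ are bounded by one. The expected series therefore changes by at most $\frac18\mathbb E\|p-\eta\|^2$. Hence the minimizer has $p=\eta$.

Let $Q$ and $R$ be the $q$ and $r$ outputs of $f^*(X)$, and put $m_j=\mathbb EA_j(f^*(X))\ge0$. At $p=\eta$, up to a term depending only on $\eta$,
$$J_\eta=\tfrac12(q-\eta_1)^2+G(q,r,a,v)+\sum_c\Big[\tfrac12s_c^2-\tanh(s_c)\sum_j\epsilon_jm_j\omega_{jc}(\eta)\Big].\tag{3}$$
Here
$$G=\tfrac12(\|r\|^2+a^2+v^2)+\mathbb E\big[\Theta(r,q-Q)+\Theta(R,Q-q)\big]-H(r,a,v),$$
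$$H=\sum_j\chi_j(r)\Big[\epsilon_j\tanh(a)\int\zeta_j\,d\mu+\epsilon_j\tanh(v)\sigma(a)m_{j^-}+n_j\sigma(v)\Big].$$
The constants $n_j$ collect the terms in which $u$ is the second example. The function $G$ does not depend on the subscript $\eta$.

Each position in the pair contributes at most $1/4$ to the norm of the Hessian of $H$. Every $\nabla\chi_j$ vanishes at the origin. Consequently,
$$\|\nabla_rH\|\le\|r\|/2.\tag{4}$$

**Step 2: $Q$ has no atoms.** At a minimizer of (3), strong convexity determines $(r,a,v)$ from $q$. By Lemma 4(b), $G$ is differentiable in $q$, so $\eta_1=q+\partial_qG(q,r,a,v)$. Thus $\eta_1(X)$ is almost surely a function of $Q$. An atom of $Q$ would give an atom of $\eta_1(X)$.

**Step 3: every cone $O_j$ has positive probability.** Consider a minimizer of (3) with $S=\mathbb P(Q>q)\in(0,\frac12]$. Put $g(b)=\mathbb E\,\partial_b\psi(b,q-Q)$. By Step 2 and Lemma 4, $g$ is continuous and nondecreasing, with $g(0)=1-2S$.

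At $r=0$, the derivative of $G$ along a unit vector $\mathbf n$ is $1-\langle\mathbf n,(1,S)\rangle$. This is negative in the direction of $(1,S)$, so $r\ne0$. Stationarity in $r$ then reads
$$\lambda\frac r{\|r\|}=(1,S)+e,$$
where
$$\lambda=1+\|r\|+g(\|r\|)-g(-\|r\|),\qquad e=\nabla_rH-\tfrac12\big(0,\ g(r_2)-g(0)\big).$$
By (4) and the monotonicity of $g$, we have $\|e\|\le(\lambda-1)/2$. Taking norms gives $\lambda\le1+S^2/2+(\lambda-1)/2$. Therefore $\|e\|\le S^2/2\le S/4$, and so
$$r_1>0,\qquad S/2<r_2/r_1<2S.$$
Thus $r\in O_j$ whenever $2\cdot8^{-j}<S<4\cdot8^{-j}$. Since $Q$ is atomless, the value of $S$ at a random example is uniform on $(0,1)$. Hence $\mathbb P(R\in O_j)>0$.

**Step 4: $m_j>0$ if and only if $\mu\in M_j$.** We use induction on word length, starting from $m_0=1$. At a minimizer with $r\in O_j$, only term $j$ of $H$ is present. Since $\sigma'(0)=0$,
$$\partial_aJ_\eta\big|_{a=0}=-\epsilon_j\chi_j(r)\int\zeta_j\,d\mu,\qquad \partial_vJ_\eta\big|_{v=0}=-\epsilon_j\chi_j(r)\sigma(a)m_{j^-}.$$
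A differentiable strongly convex function of one variable has a positive minimizer exactly when its derivative at zero is negative. So $a>0$ exactly when $\int\zeta_j\,d\mu>0$. Likewise, $v>0$ exactly when $a>0$ and $m_{j^-}>0$. By Step 3, $m_j>0$ exactly when $\int\zeta_j\,d\mu>0$ and $m_{j^-}>0$, as required.

**Step 5: the output.** By (3), $s_c$ is positive if $\sum_j\epsilon_jm_j\omega_{jc}(\eta)>0$, and zero otherwise. By Step 4, this sum is positive exactly when $(\mu,\eta)\in\bigcup_jM_j\times W_{jc}=U_c$. ∎

### C.2 Proof of Theorem 8

Let $\mathcal A\subset\mathcal P$ consist of the laws with a density and a unique optimal splitting $(\mu_c)_c$. It contains the law of every $\eta$-continuous distribution without a tie.

For $\mu\in\mathcal A$, let $D_c(\mu)$ be the interior of the convex hull of $\operatorname{supp}\mu_c$, taken in the affine hull of $\Delta$. Boundaries of convex sets are Lebesgue null, so $\mu_c$ is concentrated on $D_c(\mu)$.

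*The sets $D_c(\mu)$ are disjoint.* Consider probability measures with a bounded density relative to $\mu_c$. Their means form a convex set that is dense in the convex hull of the support. This set therefore contains $D_c(\mu)$. Each such mean is attained by infinitely many measures: as $\mu_c$ is atomless, we can perturb the density on a set where it is bounded below, keeping the mass and mean fixed.

If $D_c(\mu)$ and $D_{c'}(\mu)$ met, we could thus choose distinct such measures $\nu,\nu'$ for the two classes, with the same mean. For small $\alpha>0$, replacing $\mu_c,\mu_{c'}$ by
$$\mu_c-\alpha\nu+\alpha\nu',\qquad \mu_{c'}+\alpha\nu-\alpha\nu'$$
gives a different splitting with the same matrix. This contradicts uniqueness. Hence the Bayes classifier almost surely predicts the unique $c$ with $\eta(X)\in D_c(\mu)$.

*The set $Z_c=\{(\mu,p):\mu\in\mathcal A,\ p\in D_c(\mu)\}$ is relatively open in $\mathcal A\times\Delta$.* Let $\mu_n\to\mu$ within $\mathcal A$. Lemma 12 and uniqueness give $\mu_{n,c}\to\mu_c$. A point $p\in D_c(\mu)$ is interior to the hull of finitely many points of $\operatorname{supp}\mu_c$. Each of these is a limit of points of $\operatorname{supp}\mu_{n,c}$. So a fixed neighborhood of $p$ lies in $D_c(\mu_n)$ for all large $n$.

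Choose open sets $U_c$ with $U_c\cap(\mathcal A\times\Delta)=Z_c$, and apply Theorem 7. Almost surely, the minimizer's output $s$ has exactly one positive coordinate, at the Bayes class. By Lemma 11, predictions along any minimizing sequence converge in probability to the Bayes prediction. Continuity of $\Psi$ completes the proof. ∎

## D Proof of Theorem 9

Fix the prior and use coordinates $(\mathsf{TP},\mathsf{FP})$. Let $\mathcal F(\mu)$ be the compact convex set of attainable points.

If $\mu$ has a density, each nonzero linear function of these coordinates is maximized by an almost surely unique classifier. So $\mathcal F(\mu)$ is strictly convex. Any point off the ROC curve can be improved in both coordinates. For a regular utility, Bayes classifiers are therefore threshold rules, and distinct ones give distinct points.

If $\Psi$ is quasi-concave, the midpoint of two optimal points would be optimal and interior, which is impossible. This proves the last assertion. Theorem 8 gives (c)⇒(b), and (b)⇒(a) is immediate.

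For (a)⇒(c), take $\mathcal X=[0,1]$ and $\eta(x)=x$. Call a law *smooth* if it has a positive continuous density on $[0,1]$ and the fixed mean $\pi$.

**Lemma 13 (No jumps).** Assume (a). Let $\mu^0,\mu^1$ be smooth and put $\mu^\tau=(1-\tau)\mu^0+\tau\mu^1$. Suppose all optimal matrices of all $\mu^\tau$, $\tau\in[0,1]$, lie in the union of disjoint open sets $N_0,N_1$. Then it is impossible that those of $\mu^0$ all lie in $N_0$ and those of $\mu^1$ all lie in $N_1$.

*Proof.* Shift the loss so that $\ell\ge0$. Comparing densities gives a constant $M$ with
$$\mathcal R_\tau\le(1+M|\tau-\tau'|)^k\,\mathcal R_{\tau'}.\tag{5}$$

First, bounded functions approach each infimum. Given $f$ of finite risk, choose a set $B\subset[\frac13,\frac23]$ of positive mass on which $f$ is bounded. On $E=\{\|f\|>t\}$, redefine $f$ to have the conditional law that it has on $B$. The new law of $(f(X),Y)$ is at most $1+3\mathbb P(E)/\mathbb P(B)$ times the old one. The risk grows by at most the $k$th power of this factor, which tends to one as $t\to\infty$.

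Call $(\tau,f)$ *good* if $\mathcal R_\tau(f)<\inf\mathcal R_\tau+\varepsilon$. For some $\varepsilon>0$, every good pair has its confusion matrix in $N_0\cup N_1$. Otherwise, take counterexamples $(\tau_l,f_l)$ with excess risk tending to zero and $\tau_l\to\tau$. By (5), $(f_l)$ is a minimizing sequence for $\mathcal R_\tau$. Its matrices under $\mu^{\tau_l}$ and $\mu^\tau$ differ by $o(1)$, so calibration makes every limit point optimal for $\mu^\tau$. Such a limit lies outside $N_0\cup N_1$, a contradiction. Say that a good pair has *type $i$* if its matrix lies in $N_i$.

Fix $\tau$ and two bounded good functions $f_0,f_1$. By convexity, $f_s=(1-s)f_0+sf_1$ has risk at most $\max_i\mathcal R_\tau(f_i)$. The loss is uniformly continuous on bounded sets. Hence, for some $\delta>0$, every function within uniform distance $\delta$ of some $f_s$ is good. If $\|f_s-f_{s'}\|_\infty\le\delta$, all the functions
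$$f_{s'}\mathbb 1_{[0,\theta]}+f_s\mathbb 1_{(\theta,1]},\qquad\theta\in[0,1],$$
are therefore good. Their confusion matrices vary continuously with $\theta$, whatever the decoder. So $f_s$ and $f_{s'}$ have the same type. Finitely many such steps show that $f_0$ and $f_1$ do too.

Each $\tau$ thus has a well-defined type. It is locally constant, because a good function stays good nearby by (5) and its matrix moves continuously. Calibration would force type $0$ at $\tau=0$ and type $1$ at $\tau=1$, which is impossible. ∎

Now suppose that a law $\mu$ with a density has a tie. We construct a jump. The two constant classifiers cannot both be optimal, since the fair coin would then be optimal and it is not a threshold rule. So there are optimal thresholds $t_0,t_1$, with distinct points $C_0,C_1$, such that the second rule is nonconstant.

Choose $t_-<t_1<t_+$ so that $(t_-,t_1)$ and $(t_1,t_+)$ both have positive mass and $t_0\notin(t_-,t_+)$. Let $C_\pm$ be the ROC points at $t_\pm$. Collapse each of the two intervals to an atom at its conditional mean, obtaining a law $\nu$ with the same prior.

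This replaces two arcs of the ROC curve by the chords $[C_-,C_1]$ and $[C_1,C_+]$. The open chords are interior to $\mathcal F(\mu)$. Hence the optimal set of $\nu$ contains $C_0$ and has $C_1$ as an isolated point. Choose disjoint open sets $N_1\ni C_1$ and $N_0$, with $N_0$ containing the rest of that optimal set.

For small $\delta$ of either sign, move positive-label mass $\delta$ from the lower atom to the upper one, and negative-label mass $\delta$ in the other direction. The resulting laws $\nu_\delta$ have the same prior and tend to $\nu$. Their ROC curves differ only in that the vertex $C_1$ moves to $C_1^\delta=C_1+(\delta,-\delta)$.

1. **Small $\delta<0$.** The set $\mathcal F(\nu_\delta)\subset\mathcal F(\nu)$ contains $C_0$ but not $C_1$. All its optimal points lie in $N_0$.

2. **Small $\delta>0$.** Regularity makes the optimal value exceed that of $\mu$. Every optimal point therefore lies on one of the two new chords and outside $\mathcal F(\mu)$. For fixed $\theta\in(0,1)$ and small $\delta$, the points $C_\pm+\theta(C_1^\delta-C_\pm)$ lie in $\mathcal F(\mu)$. By convexity, so do the segments joining them to $C_\pm$. Taking $\theta$ close to one shows that all optimal points lie in $N_1$.

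By Lemma 12, $\nu$ has a convex open neighborhood in which all optimal matrices lie in $N_0\cup N_1$. This neighborhood contains $\nu_{-\delta}$ and $\nu_\delta$ for small $\delta>0$. Smooth laws are weakly dense among laws of mean $\pi$. By Lemma 12 again, the neighborhood contains smooth laws $\mu^0$ and $\mu^1$ whose optimal matrices lie in $N_0$ and $N_1$, respectively. This contradicts Lemma 13 and proves (a)⇒(c). ∎
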